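# An Elementary Proof of the Differentiability of Optimal Plans for Concave Stochastic Dynamic Programs

Claude

*Autonomous unpublished manuscript*

Blume, Easley and O'Hara showed that smooth noise makes infinite horizon optimal plans differentiable. Their theorem concerns concave discounted programs on compact spaces, with $C^p$ data, i.i.d. shocks, and a transition equation having a $C^p$ inverse in the shock. It applies where the optimal action is interior, the constraints bind and have full rank, and the bordered Hessian is nonsingular. We keep their change of variables and replace the rest of the proof by two short calculations, which use neither the Implicit Function Theorem nor the Lagrange multiplier theorem. Their sufficiency assertion needs a nonnegative multiplier, and we prove it in that form. Under the same hypotheses, a separate argument raises their order of differentiability, $p-2$, to $p-1$ for the plan and $p$ for the value function. These orders are best possible. *Journal of Economic Literature* Classification Number: C61.

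Comparative statics requires a differentiable optimal plan. In deterministic infinite horizon models, interior plans are once differentiable under strong concavity (Santos [15]) but need not be twice differentiable (Araujo [2]). For concave programs with smooth noise and regular interior optima, Blume, Easley and O'Hara [6, Theorem 3.1] obtained derivatives of high order. Later work takes the transition probability as a primitive; see Amir [1] on the growth model and Maran et al. [11] on the smoothness of the Bellman operator. We know of no other proof of the theorem of [6] in its full generality.

The proof in [6] begins with a change of variables which makes the maximand smooth. That step is theirs, and we have not shortened it. Our simplification concerns what follows. There, Lagrange's theorem supplies a multiplier and the Implicit Function Theorem constructs a local solution of the first order conditions, which must then be identified with the optimal plan. Neither existence theorem is needed. When the constraints are left as inequalities, the multiplier is given by an explicit formula. The plan and the multiplier are then a continuous solution of the first order conditions from the outset, and a single Taylor expansion differentiates them. Both calculations are classical in static optimization, and we credit them where they occur.

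## 1. THE INFINITE HORIZON PROBLEM

This section describes the model and records the standard facts about its solution.

A map $\varphi$ on a subset $Y$ of Euclidean space is $C^0$ if it is continuous. It is $C^{j+1}$ if there is a $C^j$ matrix function $D\varphi$ with
$$\varphi(y')=\varphi(y)+D\varphi(y)(y'-y)+o(|y'-y|)\qquad\text{as }y'\to y\text{ in }Y.$$
On open sets this is the usual notion. On any set the chain rule holds, so sums, products, compositions and matrix inverses of $C^j$ maps are $C^j$.

At date $n$ the decision maker observes $x_n=(s_n,\omega_n)\in X=S\times\Omega$, chooses $a_n$ in
$$\Gamma(x_n)=\{a\in A: b(x_n,a)\ge0\},$$
and receives $U(x_n,a_n)$. The shock has two components, $\omega=(\omega^1,\omega^2)$, and $s_{n+1}=g(s_n,a_n,\omega^1_{n+1})$. We write $\theta=(s,a)$.

**DEFINITION 1.** A *plan* selects each $a_n\in\Gamma(x_n)$ as a measurable function of $x_1,\dots,x_n$. The *value function* $V(x)$ is the supremum over plans of $E\sum_{n\ge1}\beta^{n-1}U(x_n,a_n)$ given $x_1=x$. A plan that attains it is *optimal*.

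Fix an integer $p\ge2$.

**ASSUMPTION 1.** $S\subset R^k$ and $A\subset R^l$ are compact and convex, with nonempty interiors. $\Omega=\Omega_1\times\Omega_2$ is compact, $\Omega_1\subset R^k$, and $0\le\beta<1$.

**ASSUMPTION 2.** $U\in C^p(X\times A)$ does not depend on $\omega^1$. It is concave and nondecreasing in $(s,a)$ and strictly concave in $a$.

**ASSUMPTION 3.** $g:S\times A\times\Omega_1\to S$ is continuous. Each coordinate of $g$ is $C^p$ and concave in $\theta$, and nondecreasing in $s$.

**ASSUMPTION 4.** $b\in C^p(X\times A;R^m)$ does not depend on $\omega^1$. The correspondence $\Gamma$ is continuous and has nonempty values. For each $\omega$, $\Gamma(\cdot,\omega)$ has a convex graph, and $\Gamma(s,\omega)\subset\Gamma(s',\omega)$ when $s\le s'$.

**ASSUMPTION 5.** (i) The shocks $\omega_n$ are i.i.d., their two components are independent, and $\omega^1$ has a density $f$, which we set to zero off $\Omega_1$.

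(ii) There is $h\in C^p(S\times A\times S;R^k)$ such that each $h(\theta,\cdot)$ is one-to-one and $h(\theta,g(\theta,\omega^1))=\omega^1$ for all $\omega^1\in\Omega_1$.

(iii) $f$ is $C^p$ on the range of $h$.

These cover Assumptions 1–6 and 10 of [6] for compact $S$ and $\Omega$. The interiority and dimension conventions in Assumption 1 are implicit there, in the use of interior solutions and of a Jacobian determinant. In [6] the range of $h$ is $\Omega_1$. Our wording also admits a moving support for the next state, provided $f$ vanishes smoothly at the edge of $\Omega_1$.

Define
$$v(y)=E\,V(y,\tilde\omega),\qquad W(\theta)=\int_{\Omega_1}v(g(\theta,\omega^1))f(\omega^1)\,d\omega^1,\qquad M(x,a)=U(x,a)+\beta W(s,a).$$
The following result is standard (Blackwell [5], Maitra [10]). A proof is included in the Appendix.

**THEOREM 1.1.** *Under Assumptions 1–4 and 5(i):*

(i) *$V$ is continuous, independent of $\omega^1$, and concave and nondecreasing in $s$.*

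(ii) *$M(x,\cdot)$ is strictly concave, and $V(x)=\max_{a\in\Gamma(x)}M(x,a)$.*

(iii) *The maximizer $a^*(x)$ is continuous in $x$. The stationary plan $a^*$ is optimal, and every optimal plan starting from $x$ begins with $a^*(x)$.*

Let $X_{\rm int}=\{x\in\operatorname{Int}S\times\Omega: a^*(x)\in\operatorname{Int}A\}$. Our last assumption is the standing convention adopted in [6, Section 2].

**ASSUMPTION 6.** $b(x,a^*(x))=0$ for all $x\in X_{\rm int}$.

## 2. CHARACTERIZATION OF OPTIMAL PLANS

We now prove the theorem of [6]. With $z=(a,\lambda)$ and $\lambda\in R^m$ a row vector, the Lagrangian is
$$L(x,z)=M(x,a)+\lambda\, b(x,a).$$

**THEOREM 2.1.** *Let Assumptions 1–6 hold with $p>2$.*

(i) *$L$ is $C^{p-1}$ on $X\times A\times R^m$.*

(ii) *Let $x\in X_{\rm int}$, and let $D_ab(x,a^*(x))$ have rank $m$. There is exactly one $\lambda^*(x)$ for which $z^*(x)=(a^*(x),\lambda^*(x))$ solves $D_zL(x,z)=0$, and $\lambda^*(x)\ge0$. Conversely, if $D_zL(x,a',\lambda')=0$ with $a'\in A$ and $\lambda'\ge0$, then $a'=a^*(x)$. The restriction $\lambda'\ge0$ may be dropped when $\{a\in A:b(x,a)=0\}$ is convex, for instance when $b$ is affine in $a$.*

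(iii) *Suppose that, for every $x\in X_{\rm int}$, the rank condition holds and $D_z^2L(x,z^*(x))$ is nonsingular. Then $a^*,\lambda^*\in C^{p-2}(X_{\rm int})$ and $V\in C^{p-1}(X_{\rm int})$.*

The statement differs from [6, Theorem 3.1] in two respects. It gives $V$ one more derivative. It also makes explicit the sign of the multiplier, without which sufficiency is false (Example 4.1). We read "maximal rank" in [6] as rank $m$, since otherwise $D_z^2L$ is singular.

Two textbook facts justify the change of variables. Let $\Phi:G\to R^n$ be one-to-one and $C^1$ on a connected open set $G\subset R^n$.

(a) For measurable $\psi\ge0$, $\int_{\Phi(G)}\psi=\int_G(\psi\circ\Phi)\,|\det D\Phi|$; see [14, Theorem 7.26].

(b) $\det D\Phi$ does not take both signs. Indeed, the local degree of $\Phi$ is locally constant, and it equals the sign of $\det D\Phi$ wherever the latter is nonzero; see [8, Chapter 1].

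Fact (b) is implicit in [6]. It is not needed if $g$ is differentiable in $\omega^1$ and $h$ has range $\Omega_1$, because the Jacobian below then never vanishes.

*Proof of Theorem 2.1.* (i) Let $J=\det D_yh(\theta,y)$. Applying (b) to $(\theta,y)\mapsto(\theta,h(\theta,y))$ gives $|J|=\varepsilon J$ for a constant $\varepsilon=\pm1$. Since $h(\theta,\cdot)$ is one-to-one, $g(\theta,h(\theta,y))=y$ whenever $h(\theta,y)\in\Omega_1$. The boundary of $S$ and its Lipschitz image under $h(\theta,\cdot)$ are null sets. So by (a), the substitution $\omega^1=h(\theta,y)$ gives
$$W(\theta)=\varepsilon\int_S v(y)\,f(h(\theta,y))\,J(\theta,y)\,dy.\tag{1}$$
The factor $f(h)J$ is $C^{p-1}$ on the compact convex set $S\times A\times S$, and $v$ is bounded and free of $\theta$. Differentiation under the integral shows that $W$, and hence $L$, is $C^{p-1}$.

(ii) Evaluate $B=D_ab$ and $\mu=D_aM$ at $(x,a^*(x))$. Let $Q=B^{T}(BB^{T})^{-1}$, so that $BQ=I$, and put
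$$\lambda^*(x)=-\mu Q.\tag{2}$$
If every component of $Bd$ is positive, then $a^*(x)+td$ is feasible for small $t>0$, so $\mu d\le0$. Applying this to $d+\delta Q(1,\dots,1)^T$ and letting $\delta\downarrow0$, we see that
$$Bd\ge0\quad\text{implies}\quad\mu d\le0.$$
Taking for $d$ the columns of $Q$ gives $\lambda^*\ge0$. Taking the columns of $\pm(I-QB)$ gives $\mu+\lambda^*B=0$. With Assumption 6, this says that $D_zL(x,z^*(x))=0$. The multiplier is unique because $B$ has rank $m$.

Conversely, let $(a',\lambda')$ be a solution with $\lambda'\ge0$, and put $d=a^*(x)-a'$. We have $b(x,a')=0$, and $b\ge0$ on the segment from $a'$ to $a^*(x)$. Hence $D_ab(x,a')d\ge0$, and by concavity
$$M(x,a^*(x))-M(x,a')\le D_aM(x,a')\,d=-\lambda'D_ab(x,a')\,d\le0.$$
Thus $a'=a^*(x)$. If the zero set of $b(x,\cdot)$ is convex, then $D_ab(x,a')d=0$ and the sign of $\lambda'$ plays no role.

(iii) The map $H=D_zL$ is $C^{p-2}$. By Theorem 1.1 and (2), $z^*$ is continuous on $X_{\rm int}$, and by (ii), $H(x,z^*(x))=0$. If $x$ moves by $\Delta x\to0$ within $X_{\rm int}$, the change $\Delta z$ in $z^*$ therefore tends to zero, and
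$$0=D_xH\,\Delta x+D_zH\,\Delta z+o(|\Delta x|+|\Delta z|).$$
Since $D_zH$ is invertible, there is a constant $C$ with $|\Delta z|\le C|\Delta x|+\tfrac12|\Delta z|$ for small $\Delta x$. The remainder is thus $o(|\Delta x|)$, and
$$Dz^*(x)=-\big[(D_zH)^{-1}D_xH\big](x,z^*(x)).\tag{3}$$
If $z^*$ is $C^j$ with $j\le p-3$, so is the right side of (3), and then $z^*$ is $C^{j+1}$. By induction $z^*$ is $C^{p-2}$.

Finally, $V(x)=L(x,z^*(x))$ and $D_zL(x,z^*(x))=0$. So $DV(x)=D_xL(x,z^*(x))$, which is $C^{p-2}$. Q.E.D.

The necessity argument in (ii) is the feasible direction argument of Kuhn and Tucker [9]. That linear algebra suffices to complete it is known; see Brezhneva, Tret'yakov and Wright [7]. The sufficiency argument is in the manner of Arrow and Enthoven [3]. The expansion in (iii) is the easy closing step of the usual proof of the Inverse Function Theorem [13, Theorem 9.24]. The harder step of that proof, which constructs a continuous solution, is what Theorem 1.1 and (2) let us omit.

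## 3. THE EXACT ORDER OF DIFFERENTIABILITY

The proof of the theorem of [6] is now complete. In this section we show that its hypotheses yield more. Formula (1) loses a derivative because it contains $J$. A concave $v$ can absorb that derivative if we differentiate once before substituting. This combines the pathwise and "push-out" methods of differentiating an expectation that are used in simulation; see Ren [12] for the latter.

**THEOREM 3.1.** *Let Assumptions 1–6 hold with $p\ge2$. Then $L$ is $C^p$, and Theorem 2.1(ii) holds. Under the rank and nonsingularity conditions of Theorem 2.1(iii), $a^*,\lambda^*\in C^{p-1}(X_{\rm int})$ and $V\in C^p(X_{\rm int})$.*

*Proof.* It suffices to show that $W$ is $C^p$. The proofs of (ii) and (iii) above then apply with $H$ of class $C^{p-1}$.

The concave function $v$ is differentiable almost everywhere on $S$. It is bounded and nondecreasing in each coordinate, so $Dv$ is integrable by Fubini's theorem.

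Fix $\theta$ in the interior of $S\times A$ and a direction $e$. The functions $t\mapsto v(g(\theta+te,\omega^1))$ are concave and uniformly bounded on a fixed interval around $0$, so their difference quotients at $0$ are uniformly bounded. The substitution behind (1) shows that $g(\theta,\tilde\omega^1)$ has a density. It is therefore almost surely an interior point of $S$ at which $v$ is differentiable. By dominated convergence, the derivative of $W$ in the direction $e$ is
$$\int_{\Omega_1}Dv(g(\theta,\omega^1))\,D_\theta g(\theta,\omega^1)\,e\,f(\omega^1)\,d\omega^1.\tag{4}$$

Differentiating $h(\theta,g(\theta,\omega^1))=\omega^1$ in $\theta$ gives $D_\theta h+D_yh\,D_\theta g=0$. Multiplying by the adjugate of $D_yh$, we get
$$J\,D_\theta g=-\operatorname{adj}(D_yh)\,D_\theta h.$$
The substitution $\omega^1=h(\theta,y)$ thus turns (4) into $K(\theta)e$, where
$$K(\theta)=-\varepsilon\int_S Dv(y)\,\big[\operatorname{adj}(D_yh)\,D_\theta h\,f(h)\big](\theta,y)\,dy.$$
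The bracket is $C^{p-1}$ and $Dv$ is integrable, so $K\in C^{p-1}(S\times A)$. The identity
$$W(\theta')-W(\theta)=\int_0^1K(\theta+t(\theta'-\theta))(\theta'-\theta)\,dt$$
holds for interior points, and by continuity for all points of $S\times A$. Hence $DW=K$, and $W$ is $C^p$. Q.E.D.

These are the orders which [6, Corollary 2.3] states for finite horizon problems.

## 4. TWO EXAMPLES

In both examples $\Omega_1=S$, $\Omega_2=[0,1]$, the shocks are uniform, and $g(\theta,\omega^1)=\omega^1$. Then $h(\theta,y)=y$ and $W$ is constant, so the optimal action maximizes $U$ on $\Gamma(x)$. Assumptions 1–6 and the rank and nonsingularity conditions hold in both.

**EXAMPLE 4.1** (the sign of the multiplier matters). Let $S=[0,1]$, $A=[-2,2]$, $U=25-(a-3)^2$ and $b=1-a^2$. The optimum is $a^*=1$, with $\lambda^*=2$. The pair $(a',\lambda')=(-1,-4)$ also solves $D_zL=0$, yet $-1$ is the worst feasible action.

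**EXAMPLE 4.2** (the orders in Theorem 3.1 cannot be raised). Let $S=[0,2]$, $A=[0,1]^2$, $b=s-a_1-a_2$ and $U=u(a_1)+a_2-a_2^2/2$. Choose $u\in C^p([0,1])$ with $u\ge0$, $u''<0$, $u'(0)=1$ and $u'(1)=0$, such that $u$ is not $C^{p+1}$ on $(0,1)$. Then $X_{\rm int}=(0,2)\times\Omega$, and there
$$u'(a_1^*)=1-a_2^*=\lambda^*,\qquad s=a_1^*+1-u'(a_1^*).$$
So $a_1^*$ is the inverse of a function that has positive derivative and is not $C^p$. Hence $a_1^*$ is not $C^p$. Since $D_sV=\lambda^*=1-s+a_1^*$, the value function is not $C^{p+1}$.

## APPENDIX

We use Berge's Maximum Theorem [4]: the maximum of a continuous function over a continuous correspondence with nonempty compact values is continuous, and so is the maximizer if it is unique.

*Proof of Theorem 1.1.* Let $\mathcal C$ be the set of continuous functions on $X$ that are independent of $\omega^1$ and concave and nondecreasing in $s$. It is complete in the supremum metric. For $F\in\mathcal C$, put
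$$M_F(x,a)=U(x,a)+\beta E\,F(g(s,a,\tilde\omega^1),\tilde\omega),\qquad TF(x)=\max_{a\in\Gamma(x)}M_F(x,a).$$
A concave nondecreasing function of concave functions is concave. Thus $M_F$ is continuous, concave in $(s,a)$, nondecreasing in $s$ and strictly concave in $a$. By Berge's theorem, $TF$ and the unique maximizer are continuous. Assumption 4 makes $TF$ concave and nondecreasing in $s$, so $TF\in\mathcal C$.

Since $\|TF-TF'\|\le\beta\|F-F'\|$, the operator $T$ has a fixed point $F\in\mathcal C$. Let $a^*$ be the corresponding maximizer. Along any plan,
$$F(x_n)\ge U(x_n,a_n)+\beta E[F(x_{n+1})\mid x_1,\dots,x_n],$$
with equality exactly when $a_n=a^*(x_n)$. Multiply by $\beta^{n-1}$, take expectations and sum over $n$. As $F$ is bounded, the return of the plan is at most $F(x_1)$. Equality holds for the plan $a^*$ and fails if $a_1\ne a^*(x_1)$. Hence $V=F$ and $M=M_F$. Q.E.D.
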